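\documentclass[3p,preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{{\rm d}}
\newcommand{\tv}[1]{\left\|#1\right\|_{\rm TV}}
\DeclareMathOperator{\law}{law}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}
\title{Control of the Mean Breaks the Arrhenius Law for Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
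We ask whether the sampling problem for Langevin dynamics can be solved by moving a harmonic trap, which exerts the same spatially uniform force on all replicas. We fix a confining potential with bounded Hessian and nondegenerate global minima and let the inverse temperature $\beta$ tend to infinity. Without control, equilibration between wells takes a time exponential in $\beta$. We show that, with probability tending to one, a single realization of a random input that does not depend on the potential brings the law close to the Boltzmann distribution in time $\exp(\beta^{1/2+o(1)})$. For Morse potentials satisfying a transversality and a non-resonance condition, a bounded input designed from the potential produces any prescribed populations of the global minima in time $O(\log\beta)$. This order is optimal if two or more wells are to be populated. For these potentials there is also a reference signal for the mean under which funnel control reaches the Boltzmann distribution in logarithmic time.
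\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper asks whether control of the mean value can overcome metastability. At inverse temperature $\beta$, a Langevin diffusion in a potential with several wells needs a time of order $e^{c\beta}$ to reach its Boltzmann distribution~\cite{FW}. This Arrhenius law is the source of the sampling problem in molecular simulation. Berger and N\"uske~\cite{BN} proposed to attack it with the funnel controller of~\cite{IRS}. They attach a harmonic trap to the system and use its center as the input. Under restrictions on the parameters, they prove that the mean can be kept in a prescribed funnel around a reference signal. Whether this kind of control can accelerate sampling was left to future work.

There are reasons for doubt. Moving the trap exerts the same force at every point and on every replica. For a quadratic potential it only translates the law, cf.~\cite{Berger}. In a multi-well potential it can drag the mass from place to place. But the Boltzmann distribution divides the mass among the wells in exact proportions, and a push intended for one well is felt in all the others. Indeed, some distributions over the wells cannot be reached by any input in less than exponential time (Example~\ref{Ex:local}).

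We show that the Boltzmann distribution is not one of them. Throughout, the potential is fixed, is confining, and has bounded Hessian and nondegenerate global minima. Errors are measured in total variation as $\beta\to\infty$.
\begin{itemize}
\item An input drawn once at random, without any knowledge of the potential, equilibrates the system in time $\exp(\beta^{1/2+o(1)})$ with probability tending to one (Theorem~\ref{Thm:free}).
\item If the potential is a Morse function satisfying a transversality and a non-resonance condition, then a bounded input that depends on the potential creates arbitrary populations of the global minima in time $O(\log\beta)$. No input divides the mass between two wells in a time of smaller order (Theorem~\ref{Thm:log}).
\item In the second case, tracking a suitable reference for the mean in a polynomially narrow funnel suffices to reach equilibrium in logarithmic time (Corollary~\ref{Cor:funnel}).
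\end{itemize}
The dimension, the number of wells and the barrier heights are arbitrary, and the constants depend on them.

The moving trap was also used in~\cite{GHN}, where numerical optimal control drives the mean across the barrier of a double well. The rigorous acceleration results that we know use richer actuators. Feedback laws for the Fokker--Planck equation employ shape functions built from eigenfunctions of the system~\cite{BKP,KMP}. The mixing drifts of~\cite{CFIN} depend on the position and on the potential. Shortcuts to equilibration reshape the potential~\cite{GJPPT}, or rescale it together with the noise~\cite{BWB}. Tempering achieves polynomial bounds~\cite{Son}, but it changes the temperature of individual replicas. To our knowledge, no bound below the Arrhenius time was known for a uniform force in a general multi-well potential.

The proof of Theorem~\ref{Thm:free} uses that transitions between wells are sensitive to noise. Common noise alone synchronizes gradient systems~\cite{FGS}, but a much weaker thermal noise destroys this synchronization. We prove this by adapting the hypercontractive method of Kahn, Kalai and Linial~\cite{KKL} and of Benjamini, Kalai and Schramm~\cite{BKS}. Theorem~\ref{Thm:log} combines time-reversed gradient orbits with the hierarchy of valleys, both familiar from large deviations and simulated annealing~\cite{FW,Hajek}. Its main new ingredient is Lemma~\ref{Lem:carry}, which carries one portion of the mass through the landscape while controlling the heights of all other portions.

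Section~\ref{sec:problem} states the problem, and Section~\ref{sec:prelim} collects estimates for the uncontrolled equation. The two main results are proved in Sections~\ref{sec:free} and~\ref{sec:log}. Section~\ref{sec:examples} contains examples that show the limits of the second result, and Section~\ref{sec:conclusion} concludes.

\paragraph{Nomenclature} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\tv{\nu-\nu'}=\sup_E|\nu(E)-\nu'(E)|$. Positive constants $c,C$ may change from line to line and never depend on $\beta$. The symbol $o(1)$ refers to $\beta\to\infty$, and ``w.h.p.'' means with probability $1-o(1)$, uniformly in the starting points and parameters under consideration.

\section{Problem statement}\label{sec:problem}

\subsection{System class}

Let $h=1/\beta$. We consider the system of~\cite{BN} at temperature $h$,
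\[
 \dd X_t=-\big(\nabla V(X_t)+A(X_t-u(t))\big)\dd t+\sqrt{2h}\,\dd B_t ,
\]
where $B$ is a Brownian motion in $\R^d$ and $A$ is symmetric positive definite. The input $u$ is a deterministic, measurable, locally bounded function. This includes every input generated by feedback of the mean $y(t)=\E[X_t]$. An initial condition $X_0=Z$ is \emph{admissible} if it is independent of all driving noises and $\E\|Z\|^2<\infty$. With $v=Au$ and $U(x)=V(x)+\frac12x^\top Ax+{\rm const}$, normalized by $\min U=0$, the system reads
\begin{equation}\label{eq:sde}
 \dd X_t=\big(-\nabla U(X_t)+v(t)\big)\dd t+\sqrt{2h}\,\dd B_t .
\end{equation}
We call $v$ the input as well. The centered process satisfies
\begin{equation}\label{eq:centered}
 \dd(X_t-y(t))=-\big(\nabla U(X_t)-\E[\nabla U(X_t)]\big)\dd t+\sqrt{2h}\,\dd B_t ,
\end{equation}
so the input acts on the law only through the path of the mean. We always assume the following.
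\begin{enumerate}
\item[\bf(A1)] $U\in C^2(\R^d,\R)$ and $\|\nabla^2U\|\le L$ for some $L>0$.
\item[\bf(A2)] There are $c_1,c_2>0$ with $U(x)\ge c_1\|x\|^2-c_2$ and $\|\nabla U(x)\|^2\ge c_1U(x)-c_2$ for all $x$.
\item[\bf(A3)] $\nabla^2U$ is positive definite at every global minimum of $U$.
\end{enumerate}
Conditions (A1) and (A2) follow from the assumptions of the same names in~\cite{BN}. The set $\cM_0$ of global minima is finite. A nondegenerate critical point of index one is called a \emph{saddle}. In Section~\ref{sec:log} we add two conditions.
\begin{enumerate}
\item[\bf(A4)] All critical points of $U$ are nondegenerate, and $U$ is smooth near them. Both unstable orbits of $\dot x=-\nabla U(x)$ at each saddle converge to local minima.
\item[\bf(A5)] If $\sigma$ is a saddle and $m\ne m'$ are global minima, then $\sigma+m'-m$ is not a critical point of height $U(\sigma)$.
\end{enumerate}
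The condition on orbits in (A4) holds for all Morse--Smale gradient flows. The non-resonance condition (A5) holds, for instance, if no saddle shares its height with another critical point.

\begin{example}
The numerical example of~\cite{BN} is $V(x)=C_x(x_1^2-1)^2+C_yx_2^2$, continued quadratically for large $|x_1|$, with $A=aI$. For $0<a<4C_x$ the critical points of $U$ are two global minima and one saddle, and (A1)--(A5) hold.
\end{example}

\subsection{Control objective}

The uncontrolled system has the invariant measure $\mu_h\propto e^{-U/h}$. The objective is to find an input for which $\tv{\law(X_T)-\mu_h}=o(1)$, with $T$ as small as possible. The input is then switched off, and the distance cannot increase again. Independent replicas driven by this one input yield independent samples.

Let $\cM$ be the finite set of local minima if (A4) is assumed, and let $\cM=\cM_0$ otherwise. Choose disjoint closed balls around the points of $\cM$ on which $\nabla^2U\ge\kappa I$ for some $\kappa>0$. Let $N_m(s)$ be the component of $\{U<U(m)+s\}$ that contains $m$. Fix $r>0$ so small that each $N_m(2r)$ lies in the ball around $m$ and $\{U<2r\}=\bigcup_{m\in\cM_0}N_m(2r)$. We call $N_m=N_m(r)$ the \emph{well} of $m$. By Laplace's method,
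\begin{equation}\label{eq:laplace}
 \mu_h(U\ge r)\le Ce^{-c/h},\qquad \mu_h(N_m)\to\pi_m\quad(m\in\cM_0),
\end{equation}
where $\pi$ is the probability vector proportional to $(\det\nabla^2U(m))^{-1/2}$. For $m\in\cM_0$ we set $\mu_h^m=\mu_h(\,\cdot\,|N_m)$.

\section{Solutions of the uncontrolled Langevin equation}\label{sec:prelim}

In this section $v=0$ and $h\le1$. We write $\cL=-\nabla U\cdot\nabla+h\Delta$ for the generator and $P_t=P_t^h$ for the semigroup. The estimates are of classical type, and we include their short proofs.

We use Girsanov's theorem in the following form. Consider two equations with Lipschitz drifts, noise $\sqrt{2h}\,\dd B_t$ and the same initial law. If the drifts differ by at most $b(t)$, then the relative entropy $\mathcal H$ of the two laws at time $T$ satisfies
\begin{equation}\label{eq:girsanov}
 \mathcal H\le\frac1{4h}\int_0^Tb(t)^2\,\dd t .
\end{equation}
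Their total variation distance is at most $\min\{\sqrt{\mathcal H/2},\,1-\frac12e^{-\mathcal H}\}$, see~\cite[Sec.~2.4]{Tsybakov}.

\begin{lemma}\label{Lem:basic}
For all $x,x'\in\R^d$ and $s,T>0$ we have
\begin{enumerate}[(i)]
\item $\Prob_x\big(\sup_{t\le T}U(X_t)\ge U(x)+s\big)\le e^{dLT-s/h}$,
\item $\tv{\delta_xP_1-\delta_{x'}P_1}\le\min\big\{C\|x-x'\|/\sqrt h,\ 1-\frac12e^{-C\|x-x'\|^2/h}\big\}$,
\item $P_tU(x)\le U(x)+C$ and $\tv{\delta_xP_t-\mu_h}\le(1+U(x))\,e^{C/h}/t$ for $t\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\cL e^{U/h}=\Delta U\,e^{U/h}$, the process $e^{U(X_t)/h-dLt}$ is a supermartingale. This gives (i). For (ii), let $X_0=x$. The process $X_t+(1-t)(x'-x)$ starts at $x'$ and ends at $X_1$, and its drift differs from $-\nabla U$ by at most $(1+L)\|x-x'\|$. Now apply~\eqref{eq:girsanov}.

For (iii), we have $\cL U\le-c_1U+C$. This gives the first bound, and also $P_1U\le aU+b$ with $a<1$ and $b$ independent of $h$. Couple two copies maximally at integer times. On the compact set where $(1-a)(U(x)+U(x'))\le2b+1$, they meet in one step with probability at least $\alpha=\frac12e^{-C/h}$, by (ii). Hence the function $\big(U(x)+U(x')+(2b+1)/\alpha\big)\mathbf 1_{x\ne x'}$ decreases in expectation by at least one in each step before the meeting. It therefore bounds the mean meeting time. Draw $x'$ from $\mu_h$ and apply Markov's inequality.
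\end{proof}

The next lemma shows that it suffices to produce the right populations of the wells.

\begin{lemma}\label{Lem:local}
Let $t_h=1+\kappa^{-1}\log(1/h)$. Then $\sup_{x\in N_m}\tv{\delta_xP_{t_h}-\mu_h^m}=o(1)$ for $m\in\cM_0$. Consequently, uniformly in all laws $\nu$ and all probability vectors $w$ on $\cM_0$,
\begin{equation}\label{eq:local}
 \Big\|\nu P_{t_h}-\sum_{m}w_m\mu_h^m\Big\|_{\rm TV}\le\sum_{m\in\cM_0}|\nu(N_m)-w_m|+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Drive two solutions starting in $N_m$ by the same noise. By Lemma~\ref{Lem:basic}(i), both stay in $N_m(2r)$ until time $t_h$ w.h.p. In that case their distance at time $t_h-1$ is at most $Ch$, by strong convexity. Lemma~\ref{Lem:basic}(ii) shows that their laws at time $t_h$ differ by $o(1)$. Hence $\mu_h=\mu_hP_{t_h}=\sum_m\pi_m\delta_mP_{t_h}+o(1)$ in total variation. Restricting this relation to $N_m(2r)$ gives $\delta_mP_{t_h}=\mu_h^m+o(1)$.
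\end{proof}

Finally, we need a uniform version of the logarithmic escape time from unstable equilibria, cf.~\cite{Kifer}.

\begin{lemma}\label{Lem:quench}
Assume (A4), and let $\cK$ be compact. There is $C>0$ such that a solution starting in $\cK$ enters $\bigcup_{m\in\cM}N_m(r/2)$ before time $C\log(1/h)$ w.h.p. It then stays in the same well $N_m$ for any time of order $\log(1/h)$ w.h.p.
\end{lemma}

\begin{proof}
Let $\sigma$ be a critical point that is not a minimum, and place it at the origin. Write $x=x_-+x_+$ according to the negative and positive spectral subspaces of $\nabla^2U(\sigma)$. The form $Q=\|x_-\|^2-\|x_+\|^2/(2d)$ satisfies $\Delta Q\ge1$, so $\cL Q\ge c(\|x\|^2+h)$ on a small ball. For $K\ge1$ let $g(s)=\operatorname{arsinh}(s/(Kh))$. Then $|g''|\le(g')^2\le g'/(Kh)$ and $1/g'(Q)\le K(\|x\|^2+h)$. If $K$ is fixed large enough, then $G_\sigma=g(Q)$ satisfies, on this ball,
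\[
 \cL G_\sigma-3h\|\nabla G_\sigma\|^2\ge g'(Q)\Big(c(\|x\|^2+h)-\frac{16}{K}\|x\|^2\Big)\ge\frac c{2K}.
\]
Moreover, $|G_\sigma|\le C\log(1/h)$ and $h\|\nabla G_\sigma\|\le C$.

Take the balls disjoint, and choose cutoff functions $\chi_\sigma$ supported in them with $\chi_\sigma=1$ near $\sigma$. Put $F=\Lambda U-\sum_\sigma\chi_\sigma G_\sigma$, where $\Lambda=C_1\log(1/h)$. For small $h$,
\[
 e^{-F}\cL e^F=\cL F+h\|\nabla F\|^2\le-\frac\Lambda2\|\nabla U\|^2+dLh\Lambda-\frac c{2K}\sum_\sigma\chi_\sigma+C\log(1/h)\,\mathbf 1_E ,
\]
where $E$ is the union of the supports of the $\nabla\chi_\sigma$ and $C$ does not depend on $C_1$. Outside any neighborhood of the critical points, $\|\nabla U\|$ is bounded away from zero. So for large $C_1$ the right-hand side is at most $-c'<0$ outside $\bigcup_mN_m(r/2)$. We have $F\ge-C\log(1/h)$ everywhere and $F\le C\log(1/h)$ on $\cK$. The entrance time $\tau$ therefore satisfies $\Prob_x(\tau>t)\le h^{-C}e^{-c't}$. The last assertion follows from Lemma~\ref{Lem:basic}(i).
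\end{proof}

\section{Feasibility of model-free sampling}\label{sec:free}

We shake the trap along one fixed sample of a discretized white noise. Let $\gamma=\gamma(\beta)\to\infty$, arbitrarily slowly, with $\gamma=o(\sqrt\beta)$. Put
\[
 \eps=\frac1{\gamma\sqrt\beta},\qquad T=\big\lceil\exp(\gamma^2\sqrt\beta)\big\rceil .
\]
Let $W$ be a Brownian motion independent of $B$. Let $\bar\xi$ be the piecewise linear interpolation, with step size $T^{-2}$, of $\xi=\sqrt{2(\eps-h)}\,W$. We use the input
\begin{equation}\label{eq:shake}
 v(t)=\tfrac{\dd}{\dd t}\bar\xi(t)\quad(t\le T),\qquad v(t)=0\quad(t>T).
\end{equation}
It depends neither on $U$ nor on any measurement.

\begin{theorem}\label{Thm:free}
Let $U$ satisfy (A1)--(A3), and let $Z$ be admissible with a law that does not depend on $\beta$. Let $\nu_t^W$ be the law of the solution of~\eqref{eq:sde} under the input~\eqref{eq:shake}, for a fixed realization of $W$. Then
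\[
 \E\Big[\sup_{t\ge2T}\tv{\nu_t^W-\mu_h}\Big]\to0\qquad\text{as }\beta\to\infty .
\]
\end{theorem}

\begin{proof}
Since $T\ge t_h$ for large $\beta$, by~\eqref{eq:laplace} and~\eqref{eq:local} it suffices to show that $\E|\nu_T^W(N_m)-\pi_m|\to0$ for each $m\in\cM_0$.

\emph{Step 1}: We remove the interpolation. Let $\delta=h/\eps$ and $\omega=\sqrt{1-\delta}\,W+\sqrt\delta\,B$, and let $Y$ solve
\[
 \dd Y_t=-\nabla U(Y_t)\,\dd t+\sqrt{2\eps}\,\dd\omega_t,\qquad Y_0=Z .
\]
Thus $Y$ is the uncontrolled diffusion at temperature $\eps$. Fix $W$. The process $Y-(\xi-\bar\xi)$ agrees with $Y$ at times $0$ and $T$, and it solves~\eqref{eq:sde} up to a change of the drift by at most $L\|\xi-\bar\xi\|$. The bound in~\eqref{eq:girsanov} has expectation $O(\eps/(hT))=o(1)$. We may therefore replace $\nu_T^W$ by the conditional law of $Y_T$ given $W$.

\emph{Step 2}: We represent the population of a well as a stochastic integral. Let $q$ be the supremum over $t\ge T/2$ of the probability that $U(Y_t)\ge r$ or $\sup_{t\le s\le t+1}U(Y_s)\ge2r$. As $T\ge e^{\gamma/\eps}$, we obtain from~\eqref{eq:laplace} and Lemma~\ref{Lem:basic}(i),(iii), applied at temperature $\eps$, that
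\begin{equation}\label{eq:q}
 q\le e^{-c/\eps}\quad\text{for large }\beta .
\end{equation}
Choose a smooth, compactly supported $\phi$ with $0\le\phi\le1$ that agrees with $\mathbf 1_{N_m}$ on $\{U<r\}$. Then $\E|\phi(Y_T)-\mathbf 1_{N_m}(Y_T)|\le q$. By It\^o's formula,
\[
 \phi(Y_T)=(P^\eps_{T/2}\phi)(Y_{T/2})+M,\qquad M=\sqrt{2\eps}\int_{T/2}^TG_t\cdot\dd\omega_t,\qquad G_t=\nabla(P^\eps_{T-t}\phi)(Y_t).
\]
The first term tends to $\pi_m$ in $L^1$, by Lemma~\ref{Lem:basic}(iii) and~\eqref{eq:laplace}. It remains to show that $\E[M|W]\to0$ in $L^2$.

\emph{Step 3}: We show that $G_t$ is much smaller in $L^1$ than in $L^2$. Put $a(t)=\|G_t\|_1$ and $b(t)=\|G_t\|_2$, and let $|\cdot|$ denote the norm of $L^2(T/2,T)$. Then $2\eps|b|^2=\E[M^2]\le1$. Let $J_{t,s}$ be the derivative of the flow of $Y$ from time $t$ to time $s$, so that $\partial_sJ_{t,s}=-\nabla^2U(Y_s)J_{t,s}$. Differentiating the semigroup gives $G_t=\E[J_{t,s}^\top G_s\,|\,\mathcal F_t]$ for $t\le s\le T$, where $(\mathcal F_t)$ is the underlying filtration.

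We always have $\|J_{t,s}\|\le e^{L(s-t)}$. If $Y$ stays in $\{U<2r\}$ during $[t,t+1]$, then $\|J_{t,t+1}\|\le e^{-\kappa}$. The Cauchy--Schwarz inequality yields
\[
 a(t)\le e^{-\kappa}a(t+1)+e^L\sqrt q\,b(t+1),\qquad T/2\le t\le T-1 .
\]
For $T-1\le t\le T$ we have $a(t)\le Cq$, because $\nabla\phi=0$ on $\{U<r\}$. Hence $|a|\le e^{-\kappa}|a|+e^L\sqrt q\,|b|+Cq$, and therefore
\begin{equation}\label{eq:L1}
 2\eps|a|^2\le Cq .
\end{equation}

\emph{Step 4}: We apply hypercontractivity. The Brownian motions $\omega$ and $W$ have correlation $\sqrt{1-\delta}$. Nelson's theorem~\cite{Nelson} states that then $\|\E[f(\omega)|W]\|_2\le\|f(\omega)\|_{2-\delta}$ for every functional $f$. We apply it to $f(\omega)=\E[\,\|G_t\|\,|\,\omega]$. Together with H\"older's inequality, it gives
\[
 \big\|\E[G_t|W]\big\|_2\le\|G_t\|_{2-\delta}\le a(t)^\theta b(t)^{1-\theta},\qquad\theta=\frac\delta{2-\delta}\ge\frac\delta2 .
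\]
Since $B$ and $Z$ are independent of $W$, we have $\E[M|W]=\sqrt{2\eps(1-\delta)}\int_{T/2}^T\E[G_t|W]\cdot\dd W_t$. By It\^o's isometry, H\"older's inequality in time, \eqref{eq:L1} and~\eqref{eq:q},
\[
 \big\|\E[M|W]\big\|_2^2\le(2\eps|a|^2)^\theta(2\eps|b|^2)^{1-\theta}\le(Cq)^\theta\le e^{-c\delta/\eps}=e^{-c\gamma^2}.
\]
This tends to zero, which completes the proof.
\end{proof}

\begin{remark}
The theorem concerns a single realization of the input. The average of $\nu_T^W$ over $W$ is essentially the law of the dynamics at the higher temperature $\eps$, and this alone says nothing about individual realizations. Nor can the thermal noise cross a barrier unaided within time $T$. Its role is to split the ensemble whenever the input brings it close to a transition. Step~4 shows that this works as soon as $h\gg\eps^2$, which explains the exponent $\sqrt\beta$. Note that the input~\eqref{eq:shake} is not bounded uniformly in $\beta$.
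\end{remark}

\section{Feasibility of sampling in logarithmic time}\label{sec:log}

In this section we assume (A1)--(A5) and prove the second main result.

\begin{theorem}\label{Thm:log}
Let $U$ satisfy (A1)--(A5), and let $\cK\subset\R^d$ be compact.
\begin{enumerate}[(i)]
\item There is $C>0$ such that, for all large $\beta$ and every probability vector $w$ on $\cM_0$, there exist $T\le C\log\beta$ and an input with $\|v\|_\infty\le C$, vanishing after time $T$, for which
\[
 \Big\|\law(X_T)-\sum_{m\in\cM_0}w_m\mu_h^m\Big\|_{\rm TV}=o(1).
\]
The error is uniform in $w$ and in all admissible initial conditions with values in $\cK$. For $w=\pi$ we obtain $\sup_{t\ge T}\tv{\law(X_t)-\mu_h}=o(1)$.
\item Let $X_0$ be deterministic and $\eta>0$. If, under any input, two different wells each have probability at least $\eta$ at time $t$, then $t\ge(2L)^{-1}\log\beta-C_\eta$.
\end{enumerate}
\end{theorem}

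We first study how one input moves all local minima simultaneously when there is no noise. We then use the thermal noise to divide the mass at saddles.

\subsection{Moving the minima}

Let $\cB(m)$ be the basin of $m\in\cM$ for $\dot x=-\nabla U(x)$. The basins are open. The complement of their union consists of finitely many stable manifolds of lower dimension, so it is a null set. An \emph{edge} $(p,\sigma,p')$ consists of a saddle $\sigma$ and the limits $p\ne p'$ of its two unstable orbits, in either order. Its \emph{height} is $U(\sigma)$.

For $m,n\in\cM$, let $\Theta(m,n)$ be the infimum of $\max U$ over all paths from $m$ to $n$. Then $\Theta(m,m)=U(m)$ and $\Theta(m,n)\le\max\{\Theta(m,l),\Theta(l,n)\}$. By Morse theory~\cite{Milnor}, components of sublevel sets merge only at saddles. So for $m\neq n$, $\Theta(m,n)$ is the least $H$ such that a chain of edges of heights at most $H$ joins $m$ to $n$. In particular, $\Theta(m,n)>U(m)$ for $m\ne n$, and all values of $\Theta$ are critical values. An \emph{$H$-valley} is an equivalence class of the relation $\Theta<H$ on $\{n\in\cM:U(n)<H\}$. It is \emph{rooted} if it contains a global minimum.

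Let $\cG$ be the set of maps $g:\cM\to\cM$ with the following property: for some bounded input on a finite interval, the flow of $\dot x=-\nabla U(x)+v$ takes $\overline{N_n}$ into $N_{g(n)}$ for every $n$. The set $\cG$ is finite, contains the identity, and is closed under composition. By Gronwall's lemma, the same input takes solutions of~\eqref{eq:sde} from $N_n$ to $N_{g(n)}$ w.h.p.

Solutions of the noise-free equation satisfy the energy identity
\begin{equation}\label{eq:energy}
 U(x(t))-U(x(0))=\frac14\int_0^t\|v\|^2\,\dd s-\int_0^t\big\|\nabla U(x)-\tfrac12v\big\|^2\dd s .
\end{equation}
Given an edge $(p,\sigma,p')$, let $\zeta$ solve $\dot\zeta=\nabla U(\zeta)$ with $\zeta(-\infty)=p$ and $\zeta(\infty)=\sigma$. For $S\ge1$ and $\|z-\sigma\|\le e^{-S}$, define a path $x$ on $[0,2S+3]$ as follows. It moves linearly from $p$ to $\zeta(-S)$ in unit time, follows $\zeta$ up to $\zeta(S)$, and then moves linearly to $\sigma$ and on to $z$, each in unit time. The input $v_{S,z}=\dot x+\nabla U(x)$ steers $p$ to $z$ along this path. It equals $2\nabla U(x)$ on the middle piece, and $\zeta$ converges exponentially at both ends. Hence
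\begin{equation}\label{eq:pulse}
 \int\big\|\nabla U(x)-\tfrac12v_{S,z}\big\|^2\dd t\le Ce^{-cS},\qquad\frac14\int\|v_{S,z}\|^2\,\dd t\le U(\sigma)-U(p)+Ce^{-cS}.
\end{equation}

\begin{lemma}\label{Lem:pulse}
For every edge $(p,\sigma,p')$ there is $f\in\cG$ with $f(p)=p'$ and
\[
 \Theta(n,f(n))\le U(n)+U(\sigma)-U(p)\qquad\text{for all }n\in\cM .
\]
\end{lemma}

\begin{proof}
Apply $v_{S,z}$ with $z\in\cB(p')$, followed by a small constant input $v_0$ on a short interval. For each starting point, the endpoint depends on $v_0$ through a local diffeomorphism. So for almost all small $v_0$, every $n\in\cM$ is steered into some basin $\cB(f(n))$, and $f(p)=p'$. Adding long periods of zero input at both ends shows that $f\in\cG$. By~\eqref{eq:energy} and~\eqref{eq:pulse}, the asserted inequality holds up to an error that vanishes as $S\to\infty$ and $v_0\to0$. As $\Theta$ takes finitely many values, the error can be dropped.
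\end{proof}

Imagine pouring water in at $n$ until the lake containing $n$ has depth $D>0$. The water level is then
\[
 \lambda_D(n)=\min_{n'\in\cM}\max\{\Theta(n,n'),\,U(n')+D\}.
\]
It is nondecreasing in $D$, and the definition gives
\begin{align}
 &U(n)<\lambda_D(n)\le U(n)+D,\qquad\lambda_D(n')\le\max\{\Theta(n,n'),\lambda_D(n)\},\label{eq:W1}\\
 &\lambda_{H-b}=H\ \text{ on every $H$-valley whose lowest point has height $b$.}\label{eq:W2}
\end{align}
We call $g\in\cG$ \emph{$D$-gentle} if $\Theta(n,g(n))\le\lambda_D(n)$ for all $n$. By~\eqref{eq:W1}, such maps do not increase $\lambda_D$, and they are closed under composition. They are also gentle for every larger $D$.

The following lemma is the key to the construction. It moves one minimum to any point below its water level, while every other minimum ends at least as deep under water.

\begin{lemma}\label{Lem:carry}
Let $D>0$ and $p,q\in\cM$ with $\Theta(q,p)<\lambda_D(q)$. Then there is a $D$-gentle map $g$ with $g(q)=p$ and
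\begin{equation}\label{eq:carry}
 \lambda_D(n)-U(g(n))\ge\lambda_D(q)-U(p)\qquad\text{for all }n\in\cM .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the finite set of positive differences of critical values. We use induction on the number of elements of $\mathcal D$ below $D$. If there are none, then $\lambda_D=U+D$ and $p=q$, and the identity map works. Otherwise, let $D'$ be the largest element of $\mathcal D$ below $D$. The lemma holds for all parameters up to $D'$.

\emph{Step 1}: Let $\Theta(n_0,n_1)\le\ell:=\lambda_{D'}(n_0)$. We show that some $D'$-gentle map sends $n_0$ to a point $n$ with $\lambda_{D'}(n)<\ell$ or $\Theta(n,n_1)<\ell$.

Follow a chain of edges of heights at most $\ell$ from $n_0$ to $n_1$. Suppose that the current point $\tilde q$ has $\lambda_{D'}(\tilde q)=\ell$, and let $(\tilde p,\sigma,\tilde p')$ be the next edge of height exactly $\ell$. Then $\Theta(\tilde q,\tilde p)<\ell$. The lemma for $D'$ provides a $D'$-gentle map $\tilde g$ with $\tilde g(\tilde q)=\tilde p$ and $U(\tilde g(n'))+\ell-U(\tilde p)\le\lambda_{D'}(n')$ for all $n'$. Its composition with the map of Lemma~\ref{Lem:pulse} is therefore $D'$-gentle, and it sends $\tilde q$ to $\tilde p'$. We repeat this until $\lambda_{D'}$ drops or no edge of height $\ell$ remains.

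\emph{Step 2}: We find a $D'$-gentle map $g_0$ with
\begin{equation}\label{eq:relax}
 \lambda_{D'}(g_0(n))\le\lambda_D(n)-(D-D')\qquad\text{for all }n .
\end{equation}
Let $g_0$ minimize $\sum_n\lambda_{D'}(g_0(n))$ among all $D'$-gentle maps. Fix $n$, and put $n_0=g_0(n)$, $\ell=\lambda_{D'}(n_0)$ and $E=\{n_1:\Theta(n_0,n_1)\le\ell\}$. By~\eqref{eq:W1}, $\lambda_{D'}\le\ell$ on $E$. If this inequality were strict at some $n_1\in E$, then Step~1 and~\eqref{eq:W1} would give a $D'$-gentle map that lowers $\lambda_{D'}$ at $n_0$. This contradicts minimality, so $\lambda_{D'}=\ell$ on $E$.

Let $b_1=\min_EU$. The definition of $\lambda_{D'}(n_0)$ gives $b_1+D'\le\ell$. Applying~\eqref{eq:W1} at the lowest point of $E$ gives the reverse inequality, so $\ell=b_1+D'$. For $n'\notin E$, the critical value $\Theta(n_0,n')$ exceeds $b_1+D'$, hence is at least $b_1+D$. For $n'\in E$ we have $U(n')+D\ge b_1+D$. Thus $\lambda_D(n_0)\ge b_1+D=\ell+D-D'$. Since $\lambda_D(n_0)\le\lambda_D(n)$, this proves~\eqref{eq:relax}.

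\emph{Step 3}: We construct $g$. Let $H=\lambda_D(q)$, let $\cC$ be the $H$-valley of $q$, and let $b=\min_\cC U$. Then $p\in\cC$, and $b+D\ge H$ by the definition of $\lambda_D(q)$.

Suppose first that $b+D>H$. Then the minimum defining $\lambda_D(q)$ is attained at some $n'$ with $\Theta(q,n')=H$, so $H$ is a critical value. Hence $H-b\le D'$. By~\eqref{eq:W2}, the lemma applies with the parameter $H-b$. The resulting map also satisfies the assertion for $D$, because $\lambda_{H-b}\le\lambda_D$.

Now suppose that $b+D=H$. Then $\Theta\le b+D'$ on $\cC\times\cC$, and so $\lambda_{D'}=b+D'$ on $\cC$. In particular, $D'$-gentle maps preserve $\cC$. Step~1 gives a $D'$-gentle map $g_1$ with $\Theta(g_1g_0(q),p)<b+D'$. The lemma for $D'$ gives a $D'$-gentle map $g_2$ that sends $g_1g_0(q)$ to $p$. By~\eqref{eq:relax}, the map $g=g_2g_1g_0$ satisfies
\[
 U(g(n))\le\lambda_{D'}(g_1g_0(n))-(b+D')+U(p)\le\lambda_D(n)-H+U(p),
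\]
which is~\eqref{eq:carry}.
\end{proof}

We will use two consequences.

\begin{lemma}\label{Lem:moves}
\begin{enumerate}[(i)]
\item Let $q\in\cM$ and $p\in\cM_0$ lie in the same $H$-valley. There is $g\in\cG$ with $g(q)=p$ that maps each rooted $H$-valley into the set of its own global minima.
\item Let $q,p$ lie in the same unrooted $H'$-valley, and let $(p,\sigma,p')$ be an edge of height $H\ge H'$. There is $g\in\cG$ with $g(q)=p'$ and $\Theta(n,g(n))<H$ for all $n$ in rooted $H'$-valleys.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $D<H$ larger than all critical values below $H$. Then $\Theta(q,p)<D$, and $\lambda_D=D$ on all rooted $H$-valleys. The map of Lemma~\ref{Lem:carry} preserves these valleys, and~\eqref{eq:carry} gives $U(g(n))=0$ on them.

(ii) Let $b>0$ be the lowest height in the valley of $q$, and put $D=H'-b$. Then $\lambda_D(q)=H'$ by~\eqref{eq:W2}. If $n$ lies in a rooted $H'$-valley, then $\lambda_D(n)<H'$, because $D<H'$. For such $n$, the map $\tilde g$ of Lemma~\ref{Lem:carry} satisfies $\Theta(n,\tilde g(n))<H'$ and $U(\tilde g(n))<U(p)$. Compose it with the map of Lemma~\ref{Lem:pulse}.
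\end{proof}

\subsection{Dividing the mass}

A \emph{protocol} is a family of inputs, indexed by $h$, that is uniformly bounded and has duration $O(\log(1/h))$. Every $g\in\cG$ is realized by a protocol. We say that mass is \emph{at $n$} if it lies in $N_n$, and \emph{in a valley} if it is at points of that valley. Statements about protocols hold up to a mass $o(1)$, uniformly in the starting points within the wells and in the fraction $\theta$ below. By the Markov property, these errors add when a bounded number of protocols are concatenated.

\begin{lemma}\label{Lem:split}
Let $(p,\sigma,p')$ be an edge of height $H$, where $p$ lies in a rooted $H$-valley. That valley contains a global minimum $m$ with the following property. For every $\theta\in[0,1]$ there is a protocol which, applied to mass located at global minima, moves the fraction $\theta$ of the mass at $m$ to $p'$ and leaves all remaining mass in the $H$-valley in which it started.
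\end{lemma}

\begin{proof}
In Steps 1--3 we assume that $p\in\cM_0$, and we take $m=p$.

\emph{Step 1}: We show that, for large $S$ and all $\|z-\sigma\|\le e^{-S}$, the noise-free solution $x'$ that starts at any $m'\in\cM_0\setminus\{m\}$ under the input $v=v_{S,z}$ stays in $\{U<H\}$.

Suppose that instead, along a sequence $S\to\infty$, we have $U(x'(t_S))=H$ for some fixed $m'$ and some times $t_S$. Let $x$ be the solution starting at $m$. Applying~\eqref{eq:energy} and~\eqref{eq:pulse} to $x'$ gives
\[
 \frac14\int_0^{t_S}\|v\|^2\,\dd t\ge H,\qquad\int_0^{t_S}\big\|\nabla U(x')-\tfrac12v\big\|^2\dd t\le Ce^{-cS}.
\]
The first inequality implies $U(x(t_S))\ge H-Ce^{-cS}$. By the construction of $x$, it follows that $x\to\sigma$ uniformly on $[t_S-1,t_S]$. The second inequality and~\eqref{eq:pulse} show that
\[
 \dot x'-\dot x=\nabla U(x)-\nabla U(x')
\]
is exponentially small in $L^2(0,t_S)$. Since $t_S\le2S+3$, we obtain $x'-x\to m'-m$ uniformly. Hence $x'\to\sigma':=\sigma+m'-m$ uniformly on $[t_S-1,t_S]$, and $U(\sigma')=H$. The same $L^2$ bound gives $\nabla U(\sigma')=\nabla U(\sigma)=0$. This contradicts (A5).

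\emph{Step 2}: We find $\rho>0$ such that an uncontrolled solution starting within distance $\rho$ of $\sigma$ lies in $N_m\cup N_{p'}$ at time $C\log(1/h)$ w.h.p., for any large fixed $C$.

Let $O$ be a closed ball around $\sigma$ that meets no well and contains no other critical point. Let $O_R$ be the set of points of $\partial O$ whose backward gradient orbit stays within distance $1/R$ of $O$ for time $R$. These compact sets decrease in $R$, and their intersection lies on the unstable orbits of $\sigma$. So we can fix $R$ with $O_R\subset\cB(m)\cup\cB(p')$.

If $\rho$ is small, the exit time $\tau$ from $O$ exceeds $R$ w.h.p. By Lemma~\ref{Lem:quench}, $\tau=O(\log(1/h))$ w.h.p. On such time intervals $\sqrt h\sup_t\|B_t\|\to0$ in probability. Gronwall's lemma, applied backward on $[\tau-R,\tau]$, therefore shows that $X_\tau\in O_R$ w.h.p. From $O_R$ the gradient flow reaches $N_m(r/2)\cup N_{p'}(r/2)$ in bounded time. The solution follows it w.h.p. and then stays in the well, by Lemma~\ref{Lem:basic}(i).

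\emph{Step 3}: We tune the fraction. Fix $S$ as in Step~1, with $e^{-S}<\rho$. Let $z$ range over a compact arc of the unstable manifold through $\sigma$, within distance $e^{-S}$ of $\sigma$, whose endpoints lie in $\cB(m)$ and $\cB(p')$. The protocol consists of zero input for time $t_h$, then $v_{S,z}$, and then zero input for time $C\log(1/h)$.

By Lemma~\ref{Lem:local}, the first phase gives the mass at each $m'\in\cM_0$ the law $\mu_h^{m'}$, up to $o(1)$. This law concentrates at the point $m'$. For $m'\ne m$, Step~1 shows that the second phase keeps this mass in a compact subset of the component of $\{U<H\}$ containing $m'$. By Lemmas~\ref{Lem:basic}(i) and~\ref{Lem:quench}, it ends in the $H$-valley of $m'$.

The mass at $m$ is brought close to $z$, and by Step~2 it ends at $m$ or at $p'$. Let $\theta_h(z)$ be the probability of ending at $p'$ when the second phase starts with the law $\mu_h^m$. For fixed $h$ this is continuous in $z$, by~\eqref{eq:girsanov}. At the two endpoints of the arc it equals $o(1)$ and $1-o(1)$. By the intermediate value theorem, every $\theta\in[0,1]$ is attained up to $o(1)$.

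\emph{Step 4}: We treat $p\notin\cM_0$ by induction on $H$. Let $H'=\min_{n\in\cM_0}\Theta(n,p)<H$. Take a chain of edges of heights at most $H'$ from a global minimum to $p$. The $H'$-valley of $p$ is unrooted, so the chain leaves the rooted $H'$-valleys for a last time, through an edge of height $H'$. Apply the induction hypothesis to that edge. It provides a global minimum $m$ with $\Theta(m,p)\le H'$, and a protocol that moves the fraction $\theta$ across the edge and leaves the remaining mass in its $H'$-valleys.

From there on, the chain visits only unrooted $H'$-valleys. Lemma~\ref{Lem:moves}(ii) carries the fraction across each further edge of height $H'$, while the remaining mass stays in its $H'$-valleys. A last application, to the edge $(p,\sigma,p')$, carries the fraction to $p'$ and keeps the remaining mass in its $H$-valleys.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:log}]
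If $\cM$ has one element, then (i) follows from Lemmas~\ref{Lem:quench} and~\ref{Lem:local}, and (ii) is vacuous. Otherwise, let $H_1<\dots<H_k$ be the heights of the edges, and put $H_{k+1}=H_k+1$. The $H_1$-valleys are singletons, and $\cM$ is the only $H_{k+1}$-valley.

Call two distinct rooted $H_j$-valleys \emph{adjacent} if they are joined by a chain of edges of heights at most $H_j$ whose intermediate vertices lie in unrooted $H_j$-valleys. The rooted $H_j$-valleys inside a rooted $H_{j+1}$-valley form a connected graph under this relation. We fix a spanning tree of each such graph.

\emph{Step 1}: We prove two statements together, by induction on $j$. In both, all mass initially lies in rooted $H_j$-valleys.
\begin{enumerate}
\item[(G$_j$)] For $j\le k+1$, some protocol gathers the mass of each rooted $H_j$-valley at one fixed global minimum of that valley.
\item[(T$_j$)] For $j\le k$, adjacent valleys $\cC,\cC'$ and $\theta\in[0,1]$, some protocol transfers the fraction $\theta$ of the mass of $\cC$ to $\cC'$ and leaves all remaining mass in its $H_j$-valley.
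\end{enumerate}
Statement (G$_1$) is trivial. Assume (G$_j$), and consider a chain joining $\cC$ to $\cC'$. Its first and last edges have height $H_j$. Let $m\in\cC$ be the global minimum that Lemma~\ref{Lem:split} assigns to the first edge. By (G$_j$) and Lemma~\ref{Lem:moves}(i), we bring all mass of $\cC$ to $m$, and all other mass to global minima of its own valleys. Lemma~\ref{Lem:split} moves the fraction $\theta$ across the first edge. Lemma~\ref{Lem:moves}(ii), with $H'=H=H_j$, carries it across the further edges of height $H_j$ into $\cC'$. This proves (T$_j$).

To prove (G$_{j+1}$), first use Lemma~\ref{Lem:moves}(i) at level $H_{j+1}$ to bring all mass to global minima. In each spanning tree, apply (T$_j$) with $\theta=1$ from the leaves toward a fixed root. Finish with (G$_j$).

\emph{Step 2}: We prove (i). By Lemma~\ref{Lem:quench}, zero input brings all mass into the wells. Suppose that, for some $j\le k$, each rooted $H_{j+1}$-valley $\cC$ carries the mass $w(\cC)=\sum_{m\in\cC\cap\cM_0}w_m$. This is now the case for $j=k$. Apply (G$_{j+1}$), and regard the $H_j$-valley that holds the mass of $\cC$ as the root of its spanning tree. Working from the root toward the leaves, use (T$_j$) to pass to each child the total $w$-weight of its subtree. Afterwards each rooted $H_j$-valley carries its own $w$-weight. We continue down to $j=1$ and arrive at the populations $w$.

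The fractions used depend only on $w$, and the number of protocols depends only on $U$. A final period of zero input and~\eqref{eq:local} give the first assertion of (i). The second follows from~\eqref{eq:laplace} and the invariance of $\mu_h$.

\emph{Step 3}: We prove (ii). Let $X,X'$ be independent solutions with the same input. The input cancels in $X-X'$, and It\^o's formula gives
\begin{equation}\label{eq:variance}
 \E\|X_t-X_t'\|^2\le\Big(\E\|X_0-X_0'\|^2+\frac{2dh}L\Big)e^{2Lt}.
\end{equation}
If two wells each have probability at least $\eta$, then the left-hand side is at least $c\eta^2$. For $X_0=X_0'$ this yields (ii).
\end{proof}

\begin{remark}
Arbitrary weights $w$ also cover wells whose depths differ on the thermal scale. Replace $U$ by $U+h\Phi$, where $\Phi\in C^2$ is bounded together with its first two derivatives. By~\eqref{eq:girsanov}, this changes the law at times $O(\log\beta)$ by $o(1)$. The new Boltzmann distribution is $\sum_mw_m\mu_h^m+o(1)$ with $w_m\propto\pi_me^{-\Phi(m)}$. So it is also reached in logarithmic time.
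\end{remark}

\subsection{Realization by funnel control}

We now return to the tracking problem of~\cite{BN}. Let $e(t)=y(t)-y_{\rm ref}(t)$ denote the tracking error.

\begin{corollary}\label{Cor:funnel}
Let $U$ satisfy (A1)--(A5), and let $Z$ be admissible with values in a compact set. There are $k>0$ and, for all large $\beta$, a time $T=O(\log\beta)$ and a reference signal $y_{\rm ref}\in W^{1,\infty}(\R_{\ge0},\R^d)$ with the following property. Every bounded input that keeps $\|e(t)\|<\psi:=\beta^{-k}$ on $[0,T]$, and vanishes afterwards, achieves
\[
 \sup_{t\ge T+1}\tv{\law(X_t)-\mu_h}=o(1).
\]
The funnel controller $u(t)=-e(t)/(\psi-\|e(t)\|)$, applied on $[0,T]$, generates such an input.
\end{corollary}

\begin{proof}
Let $X^*$ be the solution from Theorem~\ref{Thm:log}(i) for $w=\pi$. Put $y_{\rm ref}(t)=\E[X^*_{\min\{t,T\}}]$. Drive $X$ and $X^*$ by the same noise, and let $Y=(X-y)-(X^*-y_{\rm ref})$. By~\eqref{eq:centered}, we have $Y_0=0$ and $\|\dot Y_t\|_2\le L(\|Y_t\|_2+\psi)$ on $[0,T]$. Thus $\|X_T-X_T^*\|_2\le\psi e^{LT}$, which is at most $h$ if $k$ is large. By Lemma~\ref{Lem:basic}(ii), the laws of $X_{T+1}$ and $X^*_{T+1}$ differ by $O(\sqrt h)$. This proves the first assertion.

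The second follows from the classical funnel argument of~\cite{IRS}. For $\rho>0$, the feedback $u=-e/\max\{\psi-\|e\|,\rho\}$ is globally Lipschitz in $y$, so the closed loop has a unique solution. By~\eqref{eq:variance}, the variance of $X_t$ is bounded on $[0,T]$ independently of the input. Hence, as long as $\|e\|\le\psi$, we have $\|\E[\nabla U(X_t)]\|+\|\dot y_{\rm ref}\|\le R$ with $R$ independent of $\rho$. If $\psi-2\rho\le\|e\|\le\psi-\rho$, then
\[
 \tfrac{\dd}{\dd t}\|e\|\le R-\lambda_{\min}(A)\,\frac{\psi-2\rho}{2\rho},
\]
which is negative for small $\rho$. Since $e(0)=0$, the truncation is never active on $[0,T]$.
\end{proof}

The controller in Corollary~\ref{Cor:funnel} is model-free, but the reference signal depends on $U$ and on the law of $Z$.

\section{Examples}\label{sec:examples}

The following examples show that Theorem~\ref{Thm:log}(i) is not an instance of general controllability. It fails for populations of non-global minima, and it fails without (A5).

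\begin{example}\label{Ex:local}
Let $d=1$ and $U(x)=\frac12x^2+a(1-\cos x)$, with $a$ large and chosen such that all critical points are nondegenerate. Then (A1)--(A5) hold with $L=1+a$, and there are local minima close to $\pm2\pi$. Here $\pi$ denotes the circle constant.

Let $X,X'$ be independent solutions with the same input and the same deterministic starting point. Since $U'(x+2\pi)-U'(x)=2\pi$, the difference $Y=X-X'$ has drift at most $-\pi$ whenever $|Y-2\pi|\le\pi/L$. For small $c$, the process $\exp\big(c\,(Y-2\pi+\pi/L)_+^2/h\big)$ therefore has drift at most $C$ until $Y$ reaches $2\pi+\pi/L$. Together with the same argument for $-Y$, this gives
\[
 \Prob\Big(\sup_{t\le T}|Y_t|\ge3\pi\Big)\le C(1+T)e^{-c\beta}
\]
for every input. The wells near $\pm2\pi$ are more than $3\pi$ apart. Hence no input gives both of them a probability bounded away from zero in subexponential time.
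\end{example}

\begin{example}
Let $U(x)=f(x_1)+f(x_2)$, where $f$ is a symmetric double well with one nondegenerate maximum, two nondegenerate minima and quadratic tails. Then (A1)--(A4) hold, but (A5) fails. Starting from a point, the two coordinates remain independent under every input. So only product weights $w$ on the four global minima can be reached. The Boltzmann weights are of this form, in agreement with Theorem~\ref{Thm:free}, which does not need (A5).
\end{example}

\section{Conclusion}\label{sec:conclusion}

A spatially uniform force is enough to beat the Arrhenius law at low temperature. Under (A1)--(A3), an input that ignores the potential reaches the Boltzmann distribution in time $\exp(\beta^{1/2+o(1)})$. Under (A1)--(A5), an input adapted to the potential needs only time $O(\log\beta)$, and it can be realized by funnel control of the mean. In this sense the approach proposed in~\cite{BN} does solve the sampling problem.

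Several questions remain open. We do not know whether a model-free scheme can reach polynomial or logarithmic time, for instance by tuning the fractions in Lemma~\ref{Lem:split} from the measured mean. We also do not know whether the Boltzmann weights can be reached in logarithmic time without (A4) and (A5). Finally, our constants depend on the landscape, and no bounds that are uniform in the dimension are claimed.

\end{document}
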